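# An Elementary Convergence Proof for Fully Stochastic Distributed Convex Optimization on Time-Varying Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof of the convergence theorem of Yau and Wai for the fully stochastic proximal primal-dual (FSPPD) algorithm. The setting is theirs: continuously differentiable, strongly convex objectives for which a primal-dual solution exists, i.i.d. sampling, unbiased gradient estimates of at most linear growth, and step sizes that are square summable but not summable. The original proof rests on the theory of random maximal monotone operators. Ours applies a one-step Taylor expansion to two quadratic functions, and otherwise needs only supermartingale convergence and Fatou's lemma. It shows that the iterates themselves, and hence their weighted averages, converge almost surely for every positive consensus step size. One further estimate replaces strong convexity by convexity.**

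## I. INTRODUCTION

A network of $n$ agents seeks to solve

$$\min_{\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d}\ f(\mathbf x):=\frac1n\sum_{i=1}^n f_i(\mathbf x_i)\quad\text{s.t.}\quad \mathbf x_1=\dots=\mathbf x_n, \tag{1}$$

where agent $i$ can sample the gradient of $f_i:\mathbb R^d\to\mathbb R$. In the FSPPD algorithm of Yau and Wai [1], each round uses a random set of links, and each link carries a random set of coordinates. Their main result [1, Theorem IV.3] is that, for strongly convex $f_i$ and suitable step sizes, a weighted average of the iterates converges almost surely to a primal-dual solution.

The proof in [1] follows [2] and checks the hypotheses of a theorem of Bianchi and Hachem [3, Theorem 3.1 and Corollary 3.1]. Most of the work is done in that theorem. It shows that the interpolated iterates form an asymptotic pseudotrajectory of a differential inclusion, and the averages are then treated through the ergodic behavior of the associated semiflow. We know of no other proof of the result of [1]. Almost sure convergence is known for other primal-dual schemes. Lei, Chen and Fang [4] treat one on random networks. Liu et al. [5] treat one with sampled constraints and a convex objective with Lipschitz gradient, using an invariance argument for limiting trajectories.

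This paper works with the discrete recursion alone, and its ingredients have known sources. Adding a primal-dual cross term to the squared distance is the device of Qu and Li [6] for gradient dynamics, and an instance of Lyapunov strictification [7]. It was adapted to rank-deficient constraints and linear stochastic iterations in [8]. An inner product term also enters the analysis of a successor of FSPPD in [9]. These primal-dual analyses use Lipschitz gradients, which [1] does not assume. Our supermartingale step is that of Robbins and Siegmund [10], and our last step is the usual one for stochastic quasi-Fejér sequences [11, Sec. 2].

Our contributions are as follows.

- We give a self-contained proof of [1, Theorem IV.3]. Once the distances to the solutions converge, a *single* cluster point in the solution set is enough. Finding one only requires a Lyapunov inequality with an arbitrarily small additive error, and such an inequality holds without Lipschitz continuity.
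- Under the assumptions of [1], the same proof gives convergence of the last iterate. It does not use their upper bound on the consensus step size or their condition $\eta_{t+1}/\eta_t\to1$.
- With the other assumptions unchanged, we extend the result to convex objectives.

**Notations.** We write $\langle\cdot\mid\cdot\rangle$ for the Euclidean inner product, $\|\cdot\|$ for the Euclidean and operator norms, and $\otimes$ for the Kronecker product. For a matrix $\mathbf X$, $|\mathbf X|$ is taken entrywise and $\mathrm{Diag}(\mathbf X)$ is the diagonal part. The letter $c$ denotes finite constants that may change from line to line. They depend neither on the iteration number nor on the point where an inequality is evaluated.

## II. PROBLEM STATEMENT

We use the model of [1]. The agents are the vertices of a connected graph with $E$ edges. Its incidence matrix $\mathbf A\in\mathbb R^{E\times n}$ has a row $\boldsymbol e_i-\boldsymbol e_j$ for each edge $(i,j)$. Each round is driven by an independent copy of a random variable $\xi$, which determines three objects:

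- a gradient sample $\nabla f(\mathbf x;\xi)$, jointly measurable in $(\mathbf x,\xi)$;
- a binary diagonal matrix $\widetilde{\mathbf I}(\xi)\in\mathbb R^{Ed\times Ed}$ marking the coordinates sent on each edge, with $\mathbb E[\widetilde{\mathbf I}(\xi)]=\mathbf R\otimes\mathbf I_d$ for a diagonal rate matrix $\mathbf R$;
- a diagonal matrix $\widetilde{\mathbf C}(\xi)\in\mathbb R^{n\times n}$ whose $i$th entry is the indicator that agent $i$ is active, divided by the (positive) probability of that event.

The sampled constraint matrix, its Laplacian and its degree matrix are

$$\widetilde{\mathbf A}(\xi)=\widetilde{\mathbf I}(\xi)(\mathbf A\otimes\mathbf I_d),\qquad \widetilde{\mathbf L}(\xi)=\widetilde{\mathbf A}(\xi)^\top\widetilde{\mathbf A}(\xi),\qquad \widetilde{\mathbf D}(\xi)=\mathrm{Diag}(\widetilde{\mathbf L}(\xi)).$$

These matrices and $\widetilde{\mathbf C}(\xi)$ are bounded uniformly in $\xi$. We set

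$$\mathbf M=\mathbb E[\widetilde{\mathbf A}(\xi)]=(\mathbf{RA})\otimes\mathbf I_d,\qquad \mathbf L=\mathbb E[\widetilde{\mathbf L}(\xi)]=(\mathbf A\otimes\mathbf I_d)^\top\mathbf M. \tag{2}$$

The matrix $\mathbf L$ is positive semidefinite, being a mean of such matrices.

## III. THE ALGORITHM

Fix a consensus step size $\gamma>0$ and deterministic step sizes $\eta_t>0$, $t\ge0$. With all random matrices evaluated at $\xi^{t+1}$, the FSPPD update [1, (19)] is

$$\begin{aligned}
\mathbf x^{t+1}&=(\mathbf I+2\gamma\eta_{t+1}\widetilde{\mathbf D})^{-1}\Big[\mathbf x^t-\eta_{t+1}\big((\widetilde{\mathbf C}\otimes\mathbf I_d)\nabla f(\mathbf x^t;\xi^{t+1})+\widetilde{\mathbf A}^\top\lambda^t-\gamma|\widetilde{\mathbf L}|\mathbf x^t\big)\Big],\\
\lambda^{t+1}&=\lambda^t+\eta_{t+1}\widetilde{\mathbf A}\mathbf x^t .
\end{aligned} \tag{3}$$

(The agent-wise listing in [1] omits the factor $1/n$ in $f$. This amounts to rescaling the $f_i$ and affects nothing below.)

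**Explicit Form.** The off-diagonal entries of $\widetilde{\mathbf L}$ are nonpositive, so $|\widetilde{\mathbf L}|=2\widetilde{\mathbf D}-\widetilde{\mathbf L}$. Substituting this in (3) and writing $\mathbf z=(\mathbf x,\lambda)$ gives

$$\mathbf z^{t+1}=\mathbf z^t-\eta_{t+1}\mathbf J_{t+1}\widetilde H(\mathbf z^t;\xi^{t+1}), \tag{4}$$

where

$$\widetilde H(\mathbf z;\xi)=\begin{bmatrix}(\widetilde{\mathbf C}\otimes\mathbf I_d)\nabla f(\mathbf x;\xi)+\widetilde{\mathbf A}^\top\lambda+\gamma\widetilde{\mathbf L}\mathbf x\\ -\widetilde{\mathbf A}\mathbf x\end{bmatrix},\qquad
\mathbf J_{t+1}=\begin{bmatrix}(\mathbf I+2\gamma\eta_{t+1}\widetilde{\mathbf D})^{-1}&\mathbf 0\\ \mathbf 0&\mathbf I\end{bmatrix}.$$

The entries of $\widetilde{\mathbf D}$ lie in $[0,n]$, so

$$\|\mathbf J_{t+1}\|\le1,\qquad \|\mathbf I-\mathbf J_{t+1}\|\le2\gamma n\,\eta_{t+1}. \tag{5}$$

## IV. CONVERGENCE ANALYSIS

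We work under two assumptions.

**Assumption IV.1** (Stochastic Gradient). *There is $\sigma\ge0$ such that, for all $\mathbf x$,*

$$\mathbb E[(\widetilde{\mathbf C}(\xi)\otimes\mathbf I_d)\nabla f(\mathbf x;\xi)]=\nabla f(\mathbf x),\qquad \mathbb E\|\nabla f(\mathbf x;\xi)\|^2\le\sigma^2(1+\|\mathbf x\|^2).$$

**Assumption IV.2** (Strong Convexity). *Each $f_i$ is continuously differentiable and strongly convex. We let $\mu>0$ be a strong convexity modulus of $f$.*

The first identity is unbiasedness in the form used in [1, (30)]. It holds when the gradient samples are unbiased and independent of the activation of the agents. The moment bound follows from the uniform growth bound [1, (22)].

**Fixed Points.** The mean of $\widetilde H$ is the continuous map

$$\mathsf H(\mathbf z)=\begin{bmatrix}\nabla f(\mathbf x)+\mathbf M^\top\lambda+\gamma\mathbf L\mathbf x\\ -\mathbf M\mathbf x\end{bmatrix},\qquad\text{and}\qquad \|\mathsf H(\mathbf z)\|^2\le\mathbb E\|\widetilde H(\mathbf z;\xi)\|^2\le c(1+\|\mathbf z\|^2). \tag{6}$$

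Let $\mathcal Z^\star=\{\mathbf z:\mathsf H(\mathbf z)=\mathbf 0\}$. This is the set in [1, (25)], because $\widetilde H$ is the sum of the forward and backward operators defined there.

Suppose the rates $\mathbf R_{ee}$ are positive, as is implicit in [1, (28)]. Then $\mathbf M\mathbf x=\mathbf 0$ expresses consensus, and by (2) it implies $\mathbf L\mathbf x=\mathbf 0$. Thus $\mathcal Z^\star$ is described by

$$\mathbf x_1=\dots=\mathbf x_n,\qquad \nabla f(\mathbf x)+\mathbf M^\top\lambda=\mathbf 0. \tag{7}$$

The $n$ blocks of $\mathbf M^\top\lambda$ sum to zero, so (7) gives $\sum_i\nabla f_i(\mathbf x_1)=\mathbf 0$. By convexity, $\mathbf x$ solves (1).

The following statement contains [1, Theorem IV.3].

**Theorem IV.3.** *Let Assumptions IV.1 and IV.2 hold. Suppose that $\mathcal Z^\star\ne\emptyset$, $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. For every $\gamma>0$ and every initial point $\mathbf z^0$, the iterates $\mathbf z^t$ converge almost surely to a random point of $\mathcal Z^\star$. The weighted averages*

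$$\bar{\mathbf z}^t=\Big(\sum_{r=0}^t\eta_r\Big)^{-1}\sum_{r=0}^t\eta_r\mathbf z^r$$

*converge almost surely to the same point. If the rates are positive, the limit satisfies (7) and its primal part solves (1).*

*Proof.* Let $\mathbb E_t$ denote expectation given $\xi^1,\dots,\xi^t$. By (4)–(6) and induction, each $\mathbf z^t$ is square integrable.

**1) One step.** For every quadratic polynomial $q$ there is a constant $c$ such that

$$\mathbb E_t[q(\mathbf z^{t+1})]\le q(\mathbf z^t)-\eta_{t+1}\langle\nabla q(\mathbf z^t)\mid\mathsf H(\mathbf z^t)\rangle+c\,\eta_{t+1}^2(1+\|\mathbf z^t\|^2). \tag{8}$$

Indeed, dropping indices in (4), Taylor's formula gives exactly

$$q(\mathbf z-\eta\mathbf J\widetilde H)=q(\mathbf z)-\eta\langle\nabla q(\mathbf z)\mid\widetilde H\rangle+\eta\langle\nabla q(\mathbf z)\mid(\mathbf I-\mathbf J)\widetilde H\rangle+\tfrac{\eta^2}{2}\langle\mathbf J\widetilde H\mid(\nabla^2q)\mathbf J\widetilde H\rangle .$$

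By (5), the last two terms total at most $c\eta^2(1+\|\mathbf z\|^2+\|\widetilde H\|^2)$. Taking $\mathbb E_t$ and using (6) proves (8).

**2) The distance to each solution converges.** Fix $\mathbf z^\star=(\mathbf x^\star,\lambda^\star)\in\mathcal Z^\star$. For a point $\mathbf z=(\mathbf x,\lambda)$, put

$$\mathbf u=\mathbf x-\mathbf x^\star,\qquad \mathbf v=\mathbf M^\top(\lambda-\lambda^\star),\qquad \mathbf g=\nabla f(\mathbf x^\star+\mathbf u)-\nabla f(\mathbf x^\star)+\gamma\mathbf L\mathbf u .$$

Subtracting $\mathsf H(\mathbf z^\star)=\mathbf 0$ shows that $\mathsf H(\mathbf z)=(\mathbf g+\mathbf v,\,-\mathbf M\mathbf u)$. Hence

$$\langle\mathbf z-\mathbf z^\star\mid\mathsf H(\mathbf z)\rangle=\langle\mathbf u\mid\mathbf g\rangle\ge\mu\|\mathbf u\|^2\ge0. \tag{9}$$

Applying (8) to $V(\mathbf z)=1+\|\mathbf z-\mathbf z^\star\|^2$ therefore gives $\mathbb E_t[V(\mathbf z^{t+1})]\le(1+c\eta_{t+1}^2)V(\mathbf z^t)$. So $V(\mathbf z^t)/\prod_{r=1}^t(1+c\eta_r^2)$ is a nonnegative supermartingale. As such, it has bounded expectation and an almost surely finite limit. The product converges because $\sum_r\eta_r^2<\infty$. Thus

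$$\sup_t\mathbb E\|\mathbf z^t\|^2<\infty,\qquad\text{and}\qquad \|\mathbf z^t-\mathbf z^\star\|\ \text{has a finite limit a.s.} \tag{10}$$

**3) The residual vanishes along a subsequence.** Fix $\varepsilon>0$. There is a constant $K$ such that

$$\|\mathbf g\|^2+3\|\mathbf M\mathbf u\|^2\le\varepsilon+K\langle\mathbf u\mid\mathbf g\rangle\qquad\text{for all }\mathbf u. \tag{11}$$

To see this, note that the left side is continuous in $\mathbf u$ and vanishes at $\mathbf 0$, so it is at most $\varepsilon$ on some ball around $\mathbf 0$. By (6) it grows at most quadratically, so outside that ball it is at most $c\|\mathbf u\|^2$. Now use (9).

Take $q(\mathbf z)=\frac K2\|\mathbf z-\mathbf z^\star\|^2+2\langle\mathbf u\mid\mathbf v\rangle$, whose gradient is $K(\mathbf z-\mathbf z^\star)+2(\mathbf v,\mathbf M\mathbf u)$. Using $\|\mathsf H(\mathbf z)\|^2=\|\mathbf g+\mathbf v\|^2+\|\mathbf M\mathbf u\|^2$ and then (11), we obtain

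$$\begin{aligned}
\langle\nabla q(\mathbf z)\mid\mathsf H(\mathbf z)\rangle&=K\langle\mathbf u\mid\mathbf g\rangle+2\langle\mathbf v\mid\mathbf g+\mathbf v\rangle-2\|\mathbf M\mathbf u\|^2\\
&=\|\mathsf H(\mathbf z)\|^2+\|\mathbf v\|^2+K\langle\mathbf u\mid\mathbf g\rangle-\|\mathbf g\|^2-3\|\mathbf M\mathbf u\|^2\\
&\ge\|\mathsf H(\mathbf z)\|^2-\varepsilon .
\end{aligned}$$

Insert this in (8), take expectations and sum. By (10),

$$\sum_{t=0}^{T-1}\eta_{t+1}\big(\mathbb E\|\mathsf H(\mathbf z^t)\|^2-\varepsilon\big)\le q(\mathbf z^0)-\mathbb E[q(\mathbf z^T)]+c\sum_{t\ge1}\eta_t^2,$$

and the right side is bounded in $T$. Since $\sum_t\eta_t=\infty$, this forces $\liminf_t\mathbb E\|\mathsf H(\mathbf z^t)\|^2\le\varepsilon$. As $\varepsilon$ is arbitrary, Fatou's lemma gives

$$\liminf_{t\to\infty}\|\mathsf H(\mathbf z^t)\|=0\quad\text{a.s.} \tag{12}$$

**4) Convergence.** Let $\mathcal S$ be a countable dense subset of $\mathcal Z^\star$. With probability one, (12) holds and $\|\mathbf z^t-\mathbf p\|$ has a finite limit for every $\mathbf p\in\mathcal S$. Fix such an outcome. The sequence $\mathbf z^t$ is bounded and $\mathsf H$ is continuous, so by (12) a subsequence converges to some $\mathbf z^\infty\in\mathcal Z^\star$. For $\mathbf p\in\mathcal S$, the limit of $\|\mathbf z^t-\mathbf p\|$ must then be $\|\mathbf z^\infty-\mathbf p\|$, whence

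$$\limsup_{t\to\infty}\|\mathbf z^t-\mathbf z^\infty\|\le2\|\mathbf z^\infty-\mathbf p\| .$$

Letting $\mathbf p\to\mathbf z^\infty$ gives $\mathbf z^t\to\mathbf z^\infty$. The averages have the same limit because $\sum_t\eta_t=\infty$. The last assertion of the theorem was shown at (7). $\square$

The upper bound on $\gamma$ in [1] serves to make the mean forward operator monotone on its own. By (5), only the sum of the forward and backward operators matters to first order. In that sum, $\gamma$ contributes the nonnegative term $\gamma\langle\mathbf u\mid\mathbf L\mathbf u\rangle$ to (9), which is why no bound is needed.

The role of the cross term is also visible in (9). That expression vanishes whenever $\mathbf x=\mathbf x^\star$, even if $\mathsf H(\mathbf z)\neq\mathbf 0$. For the same reason, the last-iterate result [3, Corollary 3.2] for demipositive operators does not apply here.

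**Convex Objectives.** The following extension is not needed for Theorem IV.3.

**Proposition IV.4.** *Theorem IV.3 remains true, with its other hypotheses unchanged, if the $f_i$ are only convex and continuously differentiable.*

*Proof.* Strong convexity was used only to obtain $\langle\mathbf u\mid\mathbf g\rangle\ge0$ and (11). Convexity and Jensen's inequality give the first, since

$$\langle\mathbf u\mid\mathbf g\rangle\ge\gamma\langle\mathbf u\mid\mathbf L\mathbf u\rangle=\gamma\,\mathbb E\|\widetilde{\mathbf A}(\xi)\mathbf u\|^2\ge\gamma\|\mathbf M\mathbf u\|^2. \tag{13}$$

For the second, note that $\mathbf g=\nabla\psi(\mathbf u)$ for the nonnegative convex function

$$\psi(\mathbf w)=f(\mathbf x^\star+\mathbf w)-f(\mathbf x^\star)-\langle\nabla f(\mathbf x^\star)\mid\mathbf w\rangle+\tfrac\gamma2\langle\mathbf w\mid\mathbf L\mathbf w\rangle .$$

This function is $o(\|\mathbf w\|)$ at $\mathbf 0$, and by (6) it grows at most quadratically. So, with $\delta=\sqrt{\varepsilon/2}$, there is $\kappa>0$ such that $\psi(\mathbf w)\le\delta\|\mathbf w\|+\kappa\|\mathbf w\|^2$ for all $\mathbf w$. By convexity, $\langle\mathbf g\mid\mathbf w-\mathbf u\rangle\le\psi(\mathbf w)-\psi(\mathbf u)\le\psi(\mathbf w)$. Choosing $\mathbf w=\mathbf g/(4\kappa)$ and multiplying by $4\kappa$ gives

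$$\|\mathbf g\|^2-4\kappa\langle\mathbf u\mid\mathbf g\rangle\le\delta\|\mathbf g\|+\tfrac14\|\mathbf g\|^2\le\delta^2+\tfrac12\|\mathbf g\|^2 .$$

Thus $\|\mathbf g\|^2\le\varepsilon+8\kappa\langle\mathbf u\mid\mathbf g\rangle$. Together with (13), this proves (11) with $K=8\kappa+3/\gamma$. $\square$

**Conclusions.** Under the assumptions of [1], convergence of FSPPD follows from applying (8) twice. The squared distance gives stability, and the same function with a cross term gives a cluster point in $\mathcal Z^\star$. The argument yields no rate, since the growth of $K$ as $\varepsilon\to0$ depends on the modulus of continuity of $\nabla f$ at the solution.
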